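# Sharp Signal Strength Thresholds for the Graphical Rank Lasso in Well-Conditioned Gaussian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The graphical Rank Lasso of Tran & Yu (2022) fits each column of a precision matrix at one tuning-free penalty level, and its second stage relies on that fit to retain every true neighbor. We determine how many neighbors can be lost and how much tuning can save. The data are Gaussian, the precision matrix has bounded spectrum and degree $s$, $s^2\log d=o(n)$ and $d\ge n$. Non-zero entries have magnitude at least $K\sqrt{(\log d)/n}$, with $K$ above a constant, and penalties are at or above the tuning-free level. Up to constants and rounding, the worst-case number of false negatives in a column is
$$s\,(K^{-q}+K^{-2}/\log d).$$
Here $q=2$ for the tuning-free fit or the best common multiple of its penalty, $q=3$ when each column is tuned separately, and $q=4$ when the selections along the whole path are pooled. The minimal signal strength for screening is therefore of order $s^{1/q}\sqrt{(\log d)/n}+\sqrt{s/n}$. Two tuning-free fits already attain $q=4$. We deduce sharp signal conditions for the oracle property of the second stage. The same laws hold for the ordinary Lasso.

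## 1. Introduction

The graph of a Gaussian vector $X\sim N_d(\mathbf 0,\mathbf\Sigma)$ is the sparsity pattern of $\mathbf\Omega=\mathbf\Sigma^{-1}$. A standard way to learn it from $n$ observations is to regress each variable on the others with an $\ell_1$ penalty (Meinshausen & Bühlmann, 2006). Much later work concerns choosing the penalty without cross-validation (Sun & Zhang, 2013; Liu & Wang, 2017). The gRankLasso of Tran & Yu (2022), which builds on Wang et al. (2020), obtains it from a permutation distribution. A reweighted second stage then reproduces the oracle estimator, provided that the non-zero entries of $\mathbf\Omega$ are large enough.

How large they must be depends on *screening*, that is, on whether the first stage retains every true neighbor. Write $\lambda_0=\sqrt{(\log d)/n}$. Under eigenvalue conditions, an $\ell_1$-penalized regression with $s$ true predictors has $\ell_2$ error $O(\sqrt s\lambda_0)$, so it retains every coefficient above that size. This is the classical condition for screening (Meinshausen & Yu, 2009; Bühlmann & van de Geer, 2011), and it remains in use (Uematsu & Tanaka, 2026).

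The classical argument treats each penalty level in isolation. A large coefficient disappears when shrinkage bias cancels it, however, and the bias moves with the penalty. A method committed to one level is thus exposed to cancellations that tuning might avoid. We measure this effect up to constant factors.

**Contributions:** We work with well-conditioned Gaussian models, $s^2\log d=o(n)$, $d\ge n$, and penalties at or above the tuning-free level. We prove matching upper and lower bounds on false negatives for three ways of using the penalty path. The classical factor $s^{1/2}$ is necessary for gRankLasso. It falls to $s^{1/3}$ under column-wise tuning and to $s^{1/4}$ when two fixed levels are combined, and the whole path does no better than two levels. In all three cases, coefficients of order $\sqrt{s/n}$ can be lost. The lower bounds allow $\|\mathbf\Omega\|_1$ to be as large as $\sqrt s$. These results determine how far the signal condition in Theorem 3.3 of Tran & Yu (2022) can be weakened, both for their initial estimator and for initial estimators supported on the path.

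**Notation:** For a vector, $\|\mathbf x\|_0$ is the number of non-zero entries, $\mathbf x_A$ is the restriction to $A$, and $\|\mathbf x\|_{(s)}=\max_{|A|\le s}\|\mathbf x_A\|_2$. For a matrix, $\|\cdot\|_1$ and $\|\cdot\|_2$ are operator norms, $\mathbf X_{*,j}$ is column $j$, and $\mathbf X_{*,-j}$ omits that column. We write $\operatorname{clip}(x)=\max\{-1,\min\{x,1\}\}$, and $\Phi$ is the standard normal distribution function.

## 2. Method

### 2.1. Column-by-column estimation with the rank loss

Let $\mathbf X\in\mathbb R^{n\times d}$ have independent $N_d(\mathbf 0,\mathbf\Sigma)$ rows. For each $j$,
$$X_j=X_{-j}^T\boldsymbol\beta^{(j)}+\epsilon_j,\qquad \boldsymbol\beta^{(j)}=-\mathbf\Omega_{-j,j}/\mathbf\Omega_{jj},$$
where $\epsilon_j$ is independent of $X_{-j}$ and has variance $\sigma_j^2=1/\mathbf\Omega_{jj}$. The support $S_j$ of $\boldsymbol\beta^{(j)}$ is the neighborhood of $j$. The rank loss is
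$$Q_j(\mathbf b)=\frac1{n(n-1)}\sum_{i\ne l}\big|(\mathbf X_{ij}-\mathbf X_{lj})-(\mathbf X_{i,-j}-\mathbf X_{l,-j})\mathbf b\big|.$$
For a uniformly random permutation $\tau$ of $1,\dots,n$, put $\psi_i=2(2\tau_i-n-1)/\{n(n-1)\}$. Fix $c>1$ and $\alpha\in(0,1)$. The tuning-free level is
$$\lambda_j=c\times\big\{\text{the }(1-\alpha)\text{-quantile of }\|\mathbf X_{*,-j}^T\boldsymbol\psi\|_\infty\text{ given }\mathbf X\big\}.$$
We use the exact quantile, which Algorithm 1 of Tran & Yu (2022) approximates by simulation. Their recommended values $c=1.01$ and $\alpha=0.1$ are allowed.

### 2.2. Three ways to use the penalty path

For a multiplier $a\ge1$, let
$$\hat{\boldsymbol\beta}^{(j)}(a)\in\operatorname*{argmin}_{\mathbf b}\{Q_j(\mathbf b)+a\lambda_j\|\mathbf b\|_1\},\qquad F_j(a)=\{k\in S_j:\hat\beta^{(j)}_k(a)=0\}.$$
Any measurable choice of minimizers is allowed, and $a=1$ gives gRankLasso. We count false negatives in three ways:
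$$N_2=\min_{a\ge1}\max_j|F_j(a)|,\qquad N_3=\max_j\min_{a\ge1}|F_j(a)|,\qquad N_4=\max_j\Big|\bigcap_{a\ge1}F_j(a)\Big|.$$
In $N_2$, an oracle that knows the graph picks one multiplier for all columns. In $N_3$, it picks one for each column. The count $N_4$ includes only neighbors that are never selected. The subscripts are the exponents in the rates below.

We also use the tuning-free extrapolation
$$\hat{\boldsymbol\beta}^{(j)}_{\rm ex}=2\hat{\boldsymbol\beta}^{(j)}(1)-\hat{\boldsymbol\beta}^{(j)}(2),$$
which costs two linear programs that can be solved in parallel.

### 2.3. The second stage

Given initial estimators $\mathbf b^{(j)}$, the second stage minimizes
$$Q_j(\mathbf b)+\sum_k p'_\eta(|b^{(j)}_k|)\,|b_k|.\tag{1}$$
We assume $0\le p'_\eta\le\eta=p'_\eta(0)$. We also assume that, for a constant $L_0\ge1$, $p'_\eta(t)\ge\eta/2$ for $t\le\eta/L_0$ and $p'_\eta(t)=0$ for $t\ge L_0\eta$. SCAD and MCP satisfy these conditions.

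An *oracle estimator* minimizes $Q_j$ over vectors supported in $S_j$. The *strong oracle property* holds if, for every $j$, every minimizer of (1) is an oracle estimator.

## 3. Theoretical analysis

Fix $\xi>1$. Let $\mathcal M(s,M_d,\theta)$ consist of the precision matrices with eigenvalues in $[\xi^{-1},\xi]$, $\max_j|S_j|\le s$ and $\|\mathbf\Omega\|_1\le M_d$, whose non-zero off-diagonal entries have magnitude at least $\theta$. This is the class of Tran & Yu (2022) with their signal condition included. The conditions are:

(C1) $\mathbf\Omega\in\mathcal M(s,M_d,\theta)$, where $\theta=K\lambda_0$ and $K\ge K_0$;

(C2) $s\ge1$, $s^2\log d=o(n)$ and $d\ge n$.

The quantities $s,d,M_d,K$ may depend on $n$, and all statements concern sufficiently large $n$. The positive constants $K_0,C,c_0$ depend only on $\xi,c,\alpha$, and on $L_0$ for the second stage. For $q=2,3,4$, define
$$\Psi_q=s\Big(\frac1{K^q}+\frac1{K^2\log d}\Big),\qquad \theta_q=s^{1/q}\sqrt{\frac{\log d}n}+\sqrt{\frac sn}.$$

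### 3.1. Main theorems

**Theorem 3.1.** *(Upper bounds) Under (C1) and (C2), with probability $1-O(1/d)$, the following hold for every $j$.*

*(i) $|F_j(1)|\le C\Psi_2$.*

*(ii) $\int_1^2|F_j(a)|\,da\le C(\Psi_3+K^{-2})$ and $\min_{1\le a\le2}|F_j(a)|\le C\Psi_3$.*

*(iii) $|F_j(1)\cap F_j(2)|\le C\Psi_4$, and*
$$\|\hat{\boldsymbol\beta}^{(j)}_{\rm ex}-\boldsymbol\beta^{(j)}\|_2\le C\Big(\sqrt{\frac{s+\log d}n}+\frac1K\sqrt{\frac{s\log d}n}\Big).\tag{2}$$

*In particular, $N_q\le C\Psi_q$ for $q=2,3,4$.*

Part (i) is the classical bound. By part (ii), no oracle is needed to benefit from the cubic law in a given column: a multiplier drawn uniformly from $[1,2]$ attains it in expectation, up to the term $K^{-2}$.

**Theorem 3.2.** *(Lower bounds) Assume (C2), $M_d\ge\sqrt s$ and $\theta=K\lambda_0$ with $K\ge1$. For each $q\in\{2,3,4\}$, there is $\mathbf\Omega\in\mathcal M(s,M_d,\theta)$ such that*
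$$N_q\ge\lfloor c_0\Psi_q\rfloor$$
*with probability $1-o(1)$.*

Since $N_q$ is an integer, the two theorems locate the point at which false negatives disappear.

**Corollary 3.3.** *(Screening thresholds) Assume (C2), $M_d\ge\sqrt s$ and $\theta\ge K_0\lambda_0$, and let $q\in\{2,3,4\}$. If $\theta\ge C\theta_q$, then $N_q=0$ with probability $1-O(1/d)$ throughout $\mathcal M(s,M_d,\theta)$. If $\theta\le c_0\theta_q$, then $N_q\ge1$ with probability $1-o(1)$ for some matrix in this class.*

Next, we turn to the second stage.

**Theorem 3.4.** *(Strong oracle property) Assume (C2) and $\theta\ge K_0\lambda_0$.*

*(a) Use the initial estimators $\hat{\boldsymbol\beta}^{(j)}(1)$ and put $q=2$, or use $\hat{\boldsymbol\beta}^{(j)}_{\rm ex}$ and put $q=4$. If $C\theta_q\le\eta\le\theta/C$, the strong oracle property holds with probability $1-O(1/d)$ throughout $\mathcal M(s,M_d,\theta)$.*

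*(b) Let $M_d\ge\sqrt s$, $q\in\{2,4\}$ and $\theta\le c_0\theta_q$. For some $\mathbf\Omega\in\mathcal M(s,M_d,\theta)$, with probability $1-o(1)$, the property fails simultaneously for all $\eta>0$ and all of the following initial estimators.*

- *For $q=2$: $\mathbf b^{(j)}=\hat{\boldsymbol\beta}^{(j)}(a)$, with any common $a\ge1$.*
- *For $q=4$: any $\mathbf b^{(j)}$ supported in $\bigcup_{a\ge1}\operatorname{supp}\hat{\boldsymbol\beta}^{(j)}(a)$.*

These laws are not special to the rank loss.

**Proposition 3.5.** *(Lasso and SQRT-Lasso) Replace $Q_j(\mathbf b)$ by $\|\mathbf X_{*,j}-\mathbf X_{*,-j}\mathbf b\|_2^2/(2n)$ and put $v=\sigma_j/\sqrt n$, or replace it by $\|\mathbf X_{*,j}-\mathbf X_{*,-j}\mathbf b\|_2/\sqrt n$ and put $v=1/\sqrt n$. Let $\lambda_j$ be $c$ times the $(1-\alpha)$-quantile of $\|N(\mathbf 0,v^2\mathbf\Sigma_{-j,-j})\|_\infty$. Then all the results above remain valid.*

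### 3.2. Comparison to existing results

Table 1. Worst-case orders under (C1), (C2) and $M_d\ge\sqrt s$.

| Use of the path | False negatives per column | Signal needed for screening |
|---|---|---|
| gRankLasso, or best common multiplier | $s/K^2$ | $s^{1/2}\lambda_0$ |
| Best multiplier for each column | $s/K^3+s/(K^2\log d)$ | $s^{1/3}\lambda_0+\sqrt{s/n}$ |
| Two fixed multipliers, or all $a\ge1$ | $s/K^4+s/(K^2\log d)$ | $s^{1/4}\lambda_0+\sqrt{s/n}$ |

In the parametrization of Tran & Yu (2022), let $s\asymp n^{a_1}$, $\log d=n^{a_3}$ and $\theta\asymp n^{-(1-a_4)/2}$. Their Theorem 3.3 requires $a_4>\max\{2a_1,a_1+a_3\}$. Theorem 3.4 shows that the boundary for their procedure is $a_1+a_3$. The best boundary for an initial estimator supported on the path is $\max\{a_1,a_1/2+a_3\}$. For $a_1=1/3$ and $a_3=1/6$, these three boundaries correspond to signals of size $n^{-1/6}$, $n^{-1/4}$ and $n^{-1/3}$.

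Tran & Yu also ask whether gRankLasso is minimax in the elementwise max-norm. By Theorem 3.2, the unsymmetrized estimator can set an entry of order $\sqrt s\lambda_0$ to zero, whereas the rate $\lambda_0$ is attainable under (C2) (Ren et al., 2015). So the answer is negative when $M_d\ge\sqrt s\to\infty$.

The closest earlier screening results (Zhang & Huang, 2008; Meinshausen & Yu, 2009; Bühlmann & van de Geer, 2011) give the upper bounds in the first row of Table 1 for the Lasso. It is also well understood that bias can cancel a coefficient at one prescribed level. To our knowledge, both the upper and the lower bounds in the other two rows are new. Guarantees at signal strength $\lambda_0$ are known under additional incoherence-type assumptions (Lounici, 2008; Wainwright, 2009). Su et al. (2017) study errors along the path in a different regime, with independent predictors and linear sparsity.

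Our lower bounds concern the $\ell_1$ path and are not information-theoretic. Repeated reweighting (Zhang, 2013) and entrywise inference (Ren et al., 2015) can recover variables that the path never selects, and they reach signal strength $\lambda_0$ under their respective conditions.

Several ingredients have precedents. The estimator $\hat{\boldsymbol\beta}_{\rm ex}$ is a Richardson extrapolation, whose use against regularization bias is studied by Bach (2021). The proof of Theorem 3.1(ii) tracks a Bregman distance along the path, as Osher et al. (2016) do for differential inclusions. Sun & Zhang (2013) handle all columns without inflating the penalty by controlling the excess of the score over it, as we do. Given (2), Theorem 3.4(a) follows the argument of Fan et al. (2014).

## 4. Worst-case examples

Our examples consist of independent *components*, padded to dimension $d$ with isolated standard normal variables. A component has one *response*, at most $s$ predictors, and precision matrix
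$$\begin{pmatrix}1&-\boldsymbol\beta^T\\-\boldsymbol\beta&\mathbf I-\mathbf W\end{pmatrix}.\tag{3}$$
Here $\mathbf W$ is symmetric and block diagonal, and its unspecified entries are zero. Each block has a *target* $h$, the predictor that will be missed. Let $\rho$ be a small constant with $1/\rho$ an integer. In the informal explanations below, $\mu$ is the amount of shrinkage. The proofs are in Section A.4.

### 4.1. Stars

A *star of order $i\ge0$* has a target with $\beta_h=\theta$ and $i^2$ *leaves*. Each leaf $l$ has $\beta_l=16\theta/\rho$ and $W_{hl}=-\rho/i$.

Shrinking the leaves biases the target by $-\rho i\mu$, so it is missed when $\theta/\mu\approx\rho i$. Defeating one level takes about $K^2$ leaves. Defeating every level takes a star of each order up to about $K$, and hence about $K^3$ leaves.

### 4.2. Staircases

Put $I=\lceil K/\rho^2\rceil$. A *staircase* has a target with $\beta_h=\theta$ and, for each $i=1,\dots,I$, exactly $I$ units of order $i$. Such a unit has two *relays* $k^+,k^-$ and $i^2$ leaves $l$, with
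$$\beta_{k^\pm}=\theta/\rho,\qquad\beta_l=8I\theta/\rho,\qquad W_{k^\pm l}=\pm\rho/i,\qquad W_{hk^\pm}=-\rho^2/(2I).$$

As the penalty decreases, the relays $k^-$ change sign one order at a time. These changes keep the bias of the target close to $-\theta$. The block has $O(K^4)$ variables.

### 4.3. Rectifiers

Put $\nu^2=\pi(n+1)/\{3n(n-1)\}$ and $m=\lceil2\pi\theta^2/(\rho\nu)^2\rceil$. A *rectifier* has $m$ units and a target with
$$\beta_h=\rho\nu\sqrt{m/(2\pi)}\in[\theta,2\theta].$$
Each unit has one relay $k$ and $\rho^{-2}$ leaves $l$, with
$$\beta_k=0,\qquad\beta_l=8\theta/\rho,\qquad W_{kl}=\rho^2,\qquad W_{hk}=\rho/\sqrt m,\qquad W_{hl}=-\rho^3/\sqrt m.$$

While its leaves are selected, a relay lies on the boundary of selection, so only noise of one sign passes through it. The accumulated noise produces a bias that does not move with the penalty. The block has $O(K^2\log d)$ variables.

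## 5. Discussion

In the setting studied here, committing to one penalty level has a cost in screening. Column-wise tuning can reduce that cost, and a second tuning-free fit recovers, up to constants, everything that the path above the tuning-free level offers. The rectifier limits the gain in signal strength to a factor of order $\sqrt{\log d}$.

The results are worst-case, and the constants are not optimized. False negatives are counted column by column, as the strong oracle property requires. We have not determined the thresholds when an edge counts as found if either endpoint selects it. Penalties below the tuning-free level, and sharp rates for $M_d<\sqrt s$, also remain open.

## A. Proofs

### A.1. Preliminaries

Fix $j$, drop it from $\boldsymbol\beta,S,Q,\sigma,\epsilon$, and put $\mathbf\Gamma=\mathbf\Sigma_{-j,-j}$. Both $\sigma^2$ and the eigenvalues of $\mathbf\Gamma$ lie in $[\xi^{-1},\xi]$. Also $\|\boldsymbol\beta\|_2\le\xi^2$, and $|\beta_k|\ge\theta/\xi$ on $S$. Define
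$$r=\sqrt s\lambda_0,\qquad\zeta=\sqrt{\frac{s+\log d}n},\qquad\gamma=\frac{1-c^{-1/2}}4,\qquad\kappa(\mathbf\Delta)=\frac2{\sqrt{\pi(\sigma^2+\mathbf\Delta^T\mathbf\Gamma\mathbf\Delta)}},$$
and $\kappa_0=\kappa(\mathbf 0)$. Then $\lambda_0\le\zeta\le2r$, and (C2) gives $r^2=o(\lambda_0)$.

The score $\mathbf g=-\nabla Q(\boldsymbol\beta)$ equals $\mathbf X_{*,-j}^T\boldsymbol\psi$, with $\tau$ the ranks of the errors. These ranks are independent of the design, so
$$\mathbf g\sim N(\mathbf 0,v^2\mathbf\Gamma),\qquad v^2=\|\boldsymbol\psi\|_2^2=\frac{4(n+1)}{3n(n-1)}.$$
Put $\mathbf w=\mathbf g/\kappa_0$. We call an event *likely* if it has probability $1-O(d^{-2})$. Such events hold for all $j$ at once with probability $1-O(1/d)$.

We use the following published inequalities. If $f$ is an $L$-Lipschitz function of a standard Gaussian vector and $G$ is its distribution function, then for $y\ge0$,
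$$\Phi^{-1}(G(x+y))\ge\Phi^{-1}(G(x))+y/L,\qquad\mathbb P(|f-\mathbb Ef|>y)\le2e^{-y^2/(2L^2)}.\tag{4}$$
These are Gaussian isoperimetry and concentration (Ledoux, 2001). For i.i.d. $Z_i$, a symmetric completely degenerate kernel $H$, and $t\ge2$,
$$\Big\|\sum_{i\ne l}H(Z_i,Z_l)\Big\|_{L^t}\le Ct\,\Big\|\Big(\sum_{i\ne l}H(Z_i,Z_l)^2\Big)^{1/2}\Big\|_{L^t}.\tag{5}$$
This is randomization followed by Bonami's inequality (de la Peña & Giné, 1999, Chapter 3).

### A.2. Technical lemmas

**Lemma A.1. The tuning-free level.** *Let $\bar\lambda_j$ be $c$ times the $(1-\alpha)$-quantile of the unconditional law of $\|\mathbf g\|_\infty$. Then*
$$(1-o(1))\,cv\sqrt{2\Lambda_{\min}(\mathbf\Sigma)\log d}\le\bar\lambda_j\le C\lambda_0,\tag{6}$$
*where $\Lambda_{\min}$ is the smallest eigenvalue. It is likely that $|\lambda_j/\bar\lambda_j-1|\le C\sqrt{\lambda_0}$, that $\|\mathbf g\|_\infty\le C\lambda_0$, and that the set $E=\{k:|g_k|>(1-4\gamma)\lambda_j\}$ has at most $C$ elements.*

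*Proof.* The upper bounds on $\bar\lambda_j$ and $\|\mathbf g\|_\infty$ are union bounds. By Anderson's inequality, $\|\mathbf g\|_\infty$ stochastically dominates the largest magnitude of $d-1$ independent $N(0,v^2\Lambda_{\min}(\mathbf\Sigma))$ variables. This gives the lower bound in (6).

Let $G$ be the distribution function of $\|\mathbf g\|_\infty$, and put $x_0=\bar\lambda_j/c$. By (4), for $0<y\le v$,
$$G(x_0+y)\ge1-\alpha+\frac y{Cv},\qquad G(x_0-y)\le1-\alpha-\frac y{Cv}.\tag{7}$$
Take a $y^{-1}$-Lipschitz function $f$ with $1\{x\le x_0+y\}\le f(x)\le1\{x\le x_0+2y\}$. Let $T=\mathbb E_\tau f(\|\mathbf X_{*,-j}^T\boldsymbol\psi\|_\infty)$, so that $\mathbb ET\ge G(x_0+y)$.

Since $\|\mathbb E\boldsymbol\psi\boldsymbol\psi^T\|_2=v^2/(n-1)$, the variable $T$ is Lipschitz in the design for the Frobenius norm, with constant $v/(y\sqrt{n-1})$. Hence it is likely that $T\ge G(x_0+y)-Cv\lambda_0/y$. For $y=C'v\sqrt{\lambda_0}$ with $C'$ large, this exceeds $1-\alpha$, and so $\lambda_j/c\le x_0+2y$. The same argument on the other side gives $\lambda_j/c\ge x_0-2y$.

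Finally, the cube $[-x_0,x_0]^{d-1}$ has probability $1-\alpha$. By (4), $\mathbf g$ is likely within Euclidean distance $C\lambda_0$ of it. Each $k\in E$ has $|g_k|-x_0\ge(\sqrt c-1-o(1))x_0$, so $|E|\le C$. □

**Lemma A.2. Linearization of the rank loss.** *For every constant $B$, the following is likely. Whenever $\|\mathbf\Delta\|_0\le Bs$ and $\|\mathbf\Delta\|_2\le B$, every $\mathbf L\in\partial Q(\boldsymbol\beta+\mathbf\Delta)$ satisfies*
$$\mathbf L=-\mathbf g+\kappa(\mathbf\Delta)\mathbf\Gamma\mathbf\Delta+\mathbf D,\qquad\|\mathbf D\|_{(s)}\le C_B\,r(\|\mathbf\Delta\|_2+r).\tag{8}$$

*Proof.* First fix $\mathbf\Delta$ and a unit vector $\mathbf y$. Write $Y_i=\mathbf X_{i,-j}\mathbf y$, $R_i=\epsilon_i-\mathbf X_{i,-j}\mathbf\Delta$ and $\omega^2=\operatorname{Var}R_i$. Almost surely $Q$ is differentiable at $\boldsymbol\beta+\mathbf\Delta$, and $\mathbf y^T(\mathbf L+\mathbf g)$ is the U-statistic with kernel
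$$H=-(Y_i-Y_l)\{\operatorname{sign}(R_i-R_l)-\operatorname{sign}(\epsilon_i-\epsilon_l)\}.$$
We have $\mathbb E(Y_i\mid R_i)=-\mathbf y^T\mathbf\Gamma\mathbf\Delta\,R_i/\omega^2$, and $Y_i$ is independent of $\epsilon_i$. It follows that $\mathbb EH=\kappa(\mathbf\Delta)\mathbf y^T\mathbf\Gamma\mathbf\Delta$ and
$$|\mathbb E(H\mid\text{observation }i)|\le|Y_i|\,|R_i/\omega-\epsilon_i/\sigma|+C\|\mathbf\Delta\|_2.$$
The right side has sub-exponential norm at most $C\|\mathbf\Delta\|_2$. The degenerate part of $H$ is bounded by $C(1+|Y_i|+|Y_l|)$. By (5), its U-statistic has $L^t$ norm at most $Ct/n$ for $2\le t\le n$. Hoeffding's decomposition, with Bernstein's and Markov's inequalities, gives
$$\mathbb P\big\{|\mathbf y^T\mathbf D|>C(\|\mathbf\Delta\|_2\sqrt{t/n}+t/n)\big\}\le3e^{-t}.$$

For each $A$ with $|A|\le(B+1)s$, take an $r^2/4$-net of the ball of radius $B+1$ in $\mathbb R^A$ and a $1/2$-net of its unit sphere. Since $r^2\ge1/d$, there are at most $d^{C_Bs}$ pairs of net points in all. Take $t=C_B's\log d$. It is then likely that every net point $\mathbf\Delta'$ has a remainder $\mathbf D'$ with $\|\mathbf D'_A\|_2\le C_Br(\|\mathbf\Delta'\|_2+r)$.

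Now take any $\mathbf\Delta$ and $\mathbf L$ as in the statement, and any such $A\supset\operatorname{supp}\mathbf\Delta$ with $\mathbf D_A\ne\mathbf 0$. Choose a net point $\mathbf\Delta'$ within $r^2/4$ of $\mathbf\Delta+r^2\mathbf D_A/\|\mathbf D_A\|_2$. The map $\mathbf\Delta\mapsto\kappa(\mathbf\Delta)\mathbf\Gamma\mathbf\Delta$ is $C$-Lipschitz and $\partial Q$ is monotone. Therefore
$$\tfrac34r^2\|\mathbf D_A\|_2\le\mathbf D^T(\mathbf\Delta'-\mathbf\Delta)\le\tfrac54r^2\|\mathbf D'_A\|_2+Cr^4,$$
which proves (8). □

### A.3. Main lemmas

**Lemma A.3. Reduction to a quadratic problem.** *The following is likely. For every $\lambda\ge\lambda_j$ and every minimizer $\hat{\boldsymbol\beta}=\boldsymbol\beta+\mathbf\Delta$ of $Q+\lambda\|\cdot\|_1$, we have $\|\mathbf\Delta\|_0\le Cs$, $\|\mathbf\Delta\|_2\le C\min\{1,\sqrt s\lambda\}$, and*
$$\mathbf\Gamma\mathbf\Delta=\mathbf w+\mathbf e-\mu\mathbf z,\qquad\mathbf z\in\partial\|\hat{\boldsymbol\beta}\|_1,\qquad\mu=\frac\lambda{\kappa(\mathbf\Delta)},\qquad\|\mathbf e\|_{(s)}\le Cs\lambda_0\lambda.\tag{9}$$

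*Proof.* Put $S'=S\cup E$. First let $\hat{\boldsymbol\beta}$ minimize the objective among vectors with at most $B's$ non-zero coordinates outside $S'$. The constant $B'$ is chosen below, and we apply Lemma A.2 with $B$ large in terms of $B'$.

Suppose $\|\hat{\boldsymbol\beta}\|_2>R:=\xi^4+1$, and put $\mathbf b=R\hat{\boldsymbol\beta}/\|\hat{\boldsymbol\beta}\|_2$. Convexity along this ray gives $\mathbf L^T\mathbf b\le0$ for $\mathbf L\in\partial Q(\mathbf b)$. But (8) gives
$$\mathbf L^T\mathbf b\ge\kappa(\mathbf b-\boldsymbol\beta)(R^2/\xi-\xi^3R)-o(1)>0.$$
Hence $\|\hat{\boldsymbol\beta}\|_2\le R$, and $\kappa=\kappa(\mathbf\Delta)$ lies between positive constants independent of $B'$.

Let $A\supset S'\cup\operatorname{supp}\hat{\boldsymbol\beta}$ with $|A\setminus S'|\le B's$. Optimality on $\mathbb R^A$ provides $\mathbf L\in\partial Q(\hat{\boldsymbol\beta})$ and $\mathbf z\in\partial\|\hat{\boldsymbol\beta}\|_1$ with $\mathbf L_A=-\lambda\mathbf z_A$. Multiply (8) by $\mathbf\Delta$. Since $(g_k-\lambda z_k)\Delta_k\le0$ outside $S'$,
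$$\kappa\,\mathbf\Delta^T\mathbf\Gamma\mathbf\Delta\le\{C\sqrt s\lambda+C_Br(\|\mathbf\Delta\|_2+r)\}\|\mathbf\Delta\|_2.$$
As $r\to0$, this gives $\|\mathbf\Delta\|_2\le C\sqrt s\lambda$ with $C$ independent of $B'$. The remainder of every subgradient at $\hat{\boldsymbol\beta}$ then has $\|\mathbf D\|_{(s)}\le C_Bs\lambda_0\lambda\le\gamma\lambda$.

Now take $A=S'\cup\{k:\kappa|(\mathbf\Gamma\mathbf\Delta)_k|\ge\gamma\lambda\}$. Then $|A\setminus S'|\le C's$ with $C'$ independent of $B'$, and we set $B'=C'$. Outside $A$, every subgradient has $|L_k|\le(1-2\gamma)\lambda$. So $A$ contains the support, and optimality on $\mathbb R^A$ implies global optimality. The strict inequality also forces every global minimizer to be supported in $A$. Thus every global minimizer is a constrained minimizer, and the argument applies to it.

Finally, (9) is (8) with $\mathbf L=-\lambda\mathbf z$ and $\mathbf e=(\kappa^{-1}-\kappa_0^{-1})\mathbf g-\mathbf D/\kappa$. The bound on $\mathbf e$ uses $|\kappa-\kappa_0|\le C\|\mathbf\Delta\|_2^2$ and $\|\mathbf g\|_{(s)}\le Cr$. □

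Put $\mu_1=\lambda_j/\kappa_0$. For $\mu>0$, let $\mathbf b(\mu)$ minimize $\frac12(\mathbf b-\boldsymbol\beta)^T\mathbf\Gamma(\mathbf b-\boldsymbol\beta)-\mathbf w^T\mathbf b+\mu\|\mathbf b\|_1$. Equivalently,
$$\mathbf\Gamma(\mathbf b(\mu)-\boldsymbol\beta)=\mathbf w-\mu\mathbf z,\qquad\mathbf z\in\partial\|\mathbf b(\mu)\|_1.\tag{10}$$

**Lemma A.4. Noise on the selected set.** *The following is likely. For every $a\in[1,2]$, with $\mu=a\mu_1$ and $A=S\cup\operatorname{supp}\mathbf b(\mu)$,*
$$\|\mathbf b(\mu)-\boldsymbol\beta\|_2\le Cr,\qquad\|\mathbf w_A\|_2\le C\zeta,\qquad\|\hat{\boldsymbol\beta}(a)-\mathbf b(\mu)\|_2=o(\lambda_0).$$

*Proof.* Take a deterministic grid of $[\bar\lambda_j/(2\kappa_0),3\bar\lambda_j/\kappa_0]$ that contains the left endpoint and has mesh at most $\lambda_0/\sqrt s$ and $O(\sqrt s)$ points. For a grid point $\mu'$, let $(\mathbf b^0,\mathbf z^0)$ solve (10) with $\mathbf w=\mathbf 0$. Multiplying by $\mathbf b^0-\boldsymbol\beta$ gives $\|\mathbf b^0-\boldsymbol\beta\|_2\le Cr$, and hence $\|\mathbf z^0\|_2\le C\sqrt s$.

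The deterministic set $A^0=S\cup\{k:|z_k^0|>\gamma\}$ therefore has at most $Cs$ elements. By (4) and Lemma A.1, it is likely that $\|\mathbf w_{A^0\cup E}\|_2\le C\zeta$ at every grid point.

Let $\mu'$ be the largest grid point not exceeding $\mu$, and put $\mathbf y=\mathbf b(\mu)-\mathbf b^0$. Then
$$\mathbf\Gamma\mathbf y=\mathbf w-\mu(\mathbf z-\mathbf z^0)-(\mu-\mu')\mathbf z^0.$$
The last term has norm at most $C\lambda_0$. We always have $(z_k-z_k^0)y_k\ge0$. Outside $A^0\cup E$, this product is at least $(1-\gamma)|y_k|$, while $|w_k|\le(1-4\gamma)\mu$. Multiplying by $\mathbf y$ gives $\|\mathbf y\|_2\le C\zeta$, which proves the first claim.

Every $k\in A\setminus(A^0\cup E)$ has $|(\mathbf\Gamma\mathbf y)_k|=|w_k-\mu z_k+\mu'z^0_k|\ge3\gamma\mu$. There are thus at most $C\zeta^2/\mu^2$ such coordinates, each with $|w_k|\le\mu$. This proves the second claim and shows that $|A|\le Cs$.

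By (9), $\hat{\boldsymbol\beta}(a)$ solves (10) with $\mathbf w$ replaced by $\mathbf w+\mathbf e'$, where
$$\|\mathbf e'\|_{(s)}\le\|\mathbf e\|_{(s)}+\sqrt s\,a\lambda_j|\kappa^{-1}-\kappa_0^{-1}|\le Cr^2.$$
Subtract the two equations and multiply by the $Cs$-sparse difference of the solutions. Monotonicity of $\partial\|\cdot\|_1$ bounds the norm of that difference by $Cr^2=o(\lambda_0)$. □

**Lemma A.5. The oracle estimator.** *It is likely that every oracle estimator $\check{\boldsymbol\beta}$ and every $\mathbf L\in\partial Q(\check{\boldsymbol\beta})$ satisfy*
$$\|\check{\boldsymbol\beta}-\boldsymbol\beta\|_\infty\le C\lambda_0,\qquad\|\mathbf L\|_\infty\le C\zeta,\qquad\|\mathbf L_S\|_2=o(\lambda_0),$$
*and that $L_k=-g_k+o(\lambda_0)$ uniformly over isolated variables $k$.*

*Proof.* The ray argument in Lemma A.3 bounds $\mathbf\Delta=\check{\boldsymbol\beta}-\boldsymbol\beta$, so (8) applies. Some subgradient vanishes on $S$, whence $\mathbf\Delta_S=\mathbf\Gamma_{SS}^{-1}(\mathbf g-\mathbf D)_S/\kappa(\mathbf\Delta)$. It is likely that $\|\mathbf g_S\|_2\le C\zeta$ and $\|\mathbf\Gamma_{SS}^{-1}\mathbf g_S\|_\infty\le C\lambda_0$.

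The first bound gives $\|\mathbf\Delta\|_2\le C\zeta$. Thus every subgradient has $\|\mathbf D\|_{(s)}=O(r^2)=o(\lambda_0)$, and any two subgradients differ by $o(\lambda_0)$ in this norm. All claims now follow from (8), using $(\mathbf\Gamma\mathbf\Delta)_k=0$ for isolated $k$. □

For the lower bounds, put $\xi_0=\min\{\xi,\sqrt c,1.1\}$. For a response in (3), $\sigma=1$ and $v/\kappa_0=\nu$.

**Lemma A.6. Optimality conditions in the examples.** *Let $\mathbf\Omega$ be built as in Section 4, with spectrum in $[\xi_0^{-1},\xi_0]$, $\|\boldsymbol\beta\|_2=o(1)$ uniformly over components, and $\sqrt s\theta=o(1)$. With probability $1-o(1)$, the following holds uniformly over responses, levels $\lambda\ge\lambda_j$ and minimizers. We have $\mu\ge\lambda_0$ in (9). On the predictors of the response's component, $z_k=\operatorname{clip}(y_k)$ and $\hat\beta_k=\mu(y_k-z_k)$, where*
$$\mathbf y=\varphi\boldsymbol\beta/\mu+\mathbf W\mathbf z+\boldsymbol\chi/\mu+\boldsymbol\delta,\qquad\boldsymbol\chi=(\mathbf I-\mathbf W)\mathbf w.\tag{11}$$
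*Here $\|\boldsymbol\delta\|_2$, $\varphi-1$ and $(\varphi-1)\theta/\mu$ are $o(1)$, and $\|\boldsymbol\chi\|_\infty\le(1-4\gamma)\mu_1\le(1-4\gamma)\mu$. Consequently:*

*(a) a leaf with $\beta_l\ge8\mu$ has $z_l=1$;*

*(b) a target with $|\beta_h/\mu+(\mathbf W\mathbf z)_h|\le2\gamma$ has $\hat\beta_h=0$.*

*Proof.* Since $\nu\ge n^{-1/2}$, Lemma A.1 gives $\mu\ge\mu_1\ge\lambda_0$. On the component, $\mathbf\Gamma^{-1}=\mathbf I-\mathbf W-\boldsymbol\beta\boldsymbol\beta^T$. Multiply (9) by this matrix and put $\mathbf y=\mathbf z+\hat{\boldsymbol\beta}/\mu$. This gives (11) with
$$\varphi=1-\boldsymbol\beta^T\mathbf\Gamma\mathbf\Delta,\qquad\boldsymbol\delta=(\mathbf I-\mathbf W)\mathbf e/\mu.$$
There are at most $s$ predictors, so $\|\boldsymbol\delta\|_2\le Cs\lambda_0$. Also $|\varphi-1|\le C\|\boldsymbol\beta\|_2\min\{1,\sqrt s\mu\}$, which gives both claims about $\varphi$.

By the Sherman–Morrison formula,
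$$\operatorname{Cov}(\boldsymbol\chi)=\nu^2\Big(\mathbf I-\mathbf W+\frac{\boldsymbol\beta\boldsymbol\beta^T}{1-\boldsymbol\beta^T(\mathbf I-\mathbf W)^{-1}\boldsymbol\beta}\Big).\tag{12}$$
Thus each $\chi_k$ has variance $(1+o(1))\nu^2$. By (6), $(1-4\gamma)\mu_1\ge(1-o(1))\nu\sqrt{2(c/\xi_0)\log d}$. There are at most $d$ predictors over all components and $c/\xi_0>1$, so a union bound proves the claim about $\boldsymbol\chi$.

A leaf's row of $\mathbf W$ has $\ell_1$ norm at most $2\rho\le1$, so $y_l>1$ in case (a). In case (b), $|y_h|\le1-2\gamma+o(1)<1$. □

### A.4. Main theorems

**Theorem 3.1**

*Proof.* (i) Each false negative contributes at least $\theta^2/\xi^2$ to $\|\hat{\boldsymbol\beta}(1)-\boldsymbol\beta\|_2^2$, which is at most $Cr^2$ by Lemma A.3.

For the other parts, let $(\mathbf b^1,\mathbf z^1)$ and $(\mathbf b^2,\mathbf z^2)$ solve (10) at $\mu_1$ and $2\mu_1$. Let $J$ be the set of $k\in S$ with $\max_{i=1,2}|b^i_k-\beta_k|\ge|\beta_k|/2$. Lemma A.4 gives $\sum_{k\in J}\beta_k^2\le Cr^2$, and so
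$$|J|\le Cs/K^2,\qquad\sum_{k\in J}|\beta_k|\le Cs\lambda_0/K.\tag{13}$$
On $S\setminus J$, we have $z_k^1=z_k^2=\operatorname{sign}\beta_k$.

(ii) For $t\in[1/2,1]$, put $\mathbf x(t)=t\,\mathbf b(\mu_1/t)$. Then
$$\mathbf\Gamma(\mathbf x-t\boldsymbol\beta)=t\mathbf w-\mu_1\mathbf z,\qquad\mathbf z(t)\in\partial\|\mathbf x(t)\|_1.$$
By monotonicity and $\mathbf\Gamma\succ0$, both $\mathbf x$ and $\mathbf z$ are Lipschitz in $t$. For almost every $t$, $x_k'=0$ wherever $x_k=0$, and $z_k'=0$ wherever $x_k\ne0$. Hence $\langle\mathbf z',\mathbf x'\rangle=0$, and $\mathbf y=\mathbf x'-\boldsymbol\beta$ is supported in $S\cup\operatorname{supp}\mathbf x$. Differentiating and multiplying by $\mathbf y$ gives
$$\mathbf y^T\mathbf\Gamma\mathbf y=\mathbf w^T\mathbf y+\mu_1\boldsymbol\beta^T\mathbf z'.$$
By Lemma A.4, $\mathbf w^T\mathbf y\le C\zeta^2+\|\mathbf y\|_2^2/(2\xi)$. Integrating and using (13),
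$$\int_{1/2}^1\|\mathbf y\|_2^2\,dt\le C\zeta^2+2\xi\mu_1\boldsymbol\beta^T(\mathbf z^1-\mathbf z^2)\le C\Big(\zeta^2+\frac{s\lambda_0^2}K\Big).\tag{14}$$

For $k\in S$, let $T_k=\{t:|x_k(t)|<\lambda_0\}$, with Lebesgue measure $|T_k|$. The integral $\int_{T_k}x_k'\,dt$ is the increment of $\lambda_0\operatorname{clip}(x_k/\lambda_0)$ over $[1/2,1]$, so its magnitude is at most $2\lambda_0$. It vanishes for $k\notin J$ if $K_0\ge4\xi$, because $x_k$ then has the same sign and magnitude at least $\lambda_0$ at both endpoints. Since $\beta_k=x_k'-y_k$,
$$|\beta_k||T_k|\le2\lambda_01\{k\in J\}+\int_{T_k}|y_k|\,dt\le2\lambda_01\{k\in J\}+\frac{|\beta_k||T_k|}2+\frac1{2|\beta_k|}\int_{1/2}^1y_k^2\,dt.$$
Rearrange, sum over $k$, and apply (13) and (14):
$$\sum_{k\in S}|T_k|\le C\Big(\frac s{K^3}+\frac{\zeta^2}{\theta^2}\Big)=C(\Psi_3+K^{-2}).$$
By Lemma A.4, $k\in F_j(1/t)$ implies $t\in T_k$. The substitution $a=1/t$ proves the integral bound. For $K_0$ large, the integer $\min_{1\le a\le2}|F_j(a)|$ is at most $C\Psi_3+1/2$, and hence at most $2C\Psi_3$.

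(iii) Now put $\mathbf y=2\mathbf b^1-\mathbf b^2-\boldsymbol\beta$. By (10),
$$\mathbf\Gamma\mathbf y=\mathbf w-2\mu_1(\mathbf z^1-\mathbf z^2).$$
Outside $S$, $(z^1_k-z^2_k)y_k\ge0$, because $\mathbf z^1$ is also a subgradient of $\|\cdot\|_1$ at $2\mathbf b^1$. On $S\setminus J$, this product vanishes. Lemma A.4 therefore gives
$$\mathbf y^T\mathbf\Gamma\mathbf y\le(C\zeta+4\mu_1\sqrt{|J|})\|\mathbf y\|_2.$$
Together with (13) and the last claim of Lemma A.4, this proves (2). The extrapolation vanishes on $F_j(1)\cap F_j(2)$, so this set has at most $C(\Psi_4+K^{-2})$ elements. The term $K^{-2}$ is removed as in (ii). □

**Theorem 3.2**

*Proof.* We use four matrices, with a constant $c_1$ that is small in terms of $\rho$.

1. For each $0\le i\le\lceil K/\rho\rceil$, a separate component with $N=\lfloor c_1s/K^2\rfloor$ stars of order $i$.
2. One component with $N=\lfloor c_1s/K^3\rfloor$ stars of each order $0\le i\le\lceil K/\rho\rceil$.
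3. One component with $N=\lfloor c_1s/K^4\rfloor$ staircases.
4. One component with $N=\lfloor c_1s/(K^2\log d)\rfloor$ rectifiers.

We show that $N_2\ge N$ for the first, $N_3\ge N$ for the second, and $N_4\ge N$ for the last two. Since $N_2\ge N_3\ge N_4$, choosing the matrix for the larger term of $\Psi_q$ proves the theorem with $c_0=c_1/2$. When $N=0$, we simply take $\mathbf\Omega=\mathbf I$.

*Membership in the class.* Suppose $N\ge1$. For small $c_1$, each component has at most $s$ predictors, $s\ge4$ and $K^2\le s$. For the third matrix, $K^4\le s$. Hence $\sqrt s\theta$ and $\|\boldsymbol\beta\|_2$ are $O(s\lambda_0)=o(1)$. The components use $O(s^{3/2})=o(d)$ variables.

The matrix $\mathbf W$ has norm at most $\rho$ on a star, $\sqrt2\rho+\rho^2$ on a staircase, and $\rho+\rho\sqrt{1+\rho^2}$ on a rectifier. So $\|\mathbf\Omega-\mathbf I\|_2\le4\rho$. For small $\rho$, the spectrum lies in $[\xi_0^{-1},\xi_0]$ and $\|\mathbf\Omega\|_1\le1+4\rho\sqrt s\le M_d$.

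Non-zero entries of $\boldsymbol\beta$ are at least $\theta$. Those of $\mathbf W$ have magnitude at least $\rho^3/\sqrt s\ge\theta$. Thus $\mathbf\Omega\in\mathcal M(s,M_d,\theta)$, and Lemma A.6 applies.

Below, $t=\theta/\mu\in(0,K]$. The constants $C$ do not depend on $\rho$, and we choose $\rho$ so that $C\rho\le\gamma$ for each of them, and $11\rho\le\gamma$.

*Stars.* Suppose
$$-\rho/2\le t-\rho i\le2\rho.\tag{15}$$
If $i\ge1$, then $\mu\le2\theta/\rho$, so all leaves of a star of order $i$ have $z_l=1$. Hence $(\mathbf W\mathbf z)_h=-\rho i$, which also holds for $i=0$. By Lemma A.6(b), the target is missed. The choice $i=\lfloor t/\rho\rfloor$ always satisfies (15). This proves the claim for the second matrix.

For the first matrix, we must compare the levels of different responses. Let $\bar\lambda/c$ be the $(1-\alpha)$-quantile of $\|N_d(\mathbf 0,v^2\mathbf\Sigma)\|_\infty$, so that $\bar\lambda\ge\bar\lambda_j$. By (6), any one coordinate exceeds $\bar\lambda/c$ in magnitude with probability at most $d^{-1/2}$. Hence $G(\bar\lambda/c)\le1-\alpha+d^{-1/2}$, and (7) gives $\bar\lambda-\bar\lambda_j\le Cvd^{-1/2}$.

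For a common multiplier $a$, put $\bar t=\theta\kappa_0/(a\bar\lambda)\le K$. Each response has $t=\theta\kappa(\mathbf\Delta)/(a\lambda_j)$. By Lemmas A.1 and A.3,
$$|t-\bar t|\le CK(\sqrt{\lambda_0}+d^{-1/2})+C\sqrt s\,\theta=o(1),$$
uniformly in $a\ge1$. So (15) holds in the component of order $i=\lfloor\bar t/\rho\rfloor$, and its $N$ targets are missed.

*Staircases.* First suppose $\mu\le I\theta/\rho$, so that all leaves have $z_l=1$. Put $T=t/\rho^2\le I$. In a unit of order $i$, (11) gives
$$|y_{k^\pm}-\rho(T\pm i)|\le1-4\gamma+\rho^2+o(1)\le1.$$
Thus $z_{k^+}+z_{k^-}$ equals $2$ if $i\le T-2/\rho$, and equals $0$ if $i\ge T+2/\rho$. At most $4/\rho+1$ orders remain, and for them it differs from $2\cdot1\{i\le T\}$ by at most $4$. Its sum over one unit of each order is therefore within $22/\rho$ of $2T$. There are $I$ units of each order, so
$$|t+(\mathbf W\mathbf z)_h|\le11\rho.$$

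Now suppose $\mu>I\theta/\rho$. The contributions of the leaves cancel in $y_{k^+}+y_{k^-}$. Since $\operatorname{clip}$ is odd and 1-Lipschitz,
$$|z_{k^+}+z_{k^-}|\le|y_{k^+}+y_{k^-}|\le\frac{4t}\rho+\frac{\rho^2}I+\frac{C\lambda_0}\mu+|\delta_{k^+}|+|\delta_{k^-}|.$$
Sum over the $I^2$ units with weight $\rho^2/(2I)$, using $\lambda_0\le\theta$ and Cauchy–Schwarz for $\boldsymbol\delta$. This gives
$$|t+(\mathbf W\mathbf z)_h|\le CIt+\rho^4+o(1)\le C\rho+o(1).$$
In both cases Lemma A.6(b) applies, so every target is missed for all $a\ge1$.

*Rectifiers.* Relays have $\beta_k=0$, so $\chi_k\sim N(0,\nu^2)$ exactly by (12). Summing over the relays of one rectifier, define
$$V_\pm=\frac\rho{\sqrt m}\sum_k\max\{\pm\chi_k,0\}.$$
Both have mean $\beta_h$ and are $\rho$-Lipschitz in $\boldsymbol\chi$. By (4), with probability $1-o(1)$, $|V_\pm-\beta_h|\le C\rho\lambda_0$ in every rectifier.

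Let $\bar z_k\in[-1,1]$ be the average of $\mathbf z$ over the leaves of relay $k$. Then
$$(\mathbf W\mathbf z)_h=\frac\rho{\sqrt m}\sum_k(z_k-\bar z_k),\qquad z_k=\operatorname{clip}\Big(\bar z_k+\frac{\chi_k}\mu+\frac{\rho z_h}{\sqrt m}+\delta_k\Big).$$
Dropping the last two terms inside $\operatorname{clip}$ changes $(\mathbf W\mathbf z)_h$ by at most $\rho^2+o(1)$.

If $\mu\le\theta/\rho$, then $\bar z_k=1$. Since $|\chi_k|\le\mu$, we have $\operatorname{clip}(1+\chi_k/\mu)-1=-\max\{-\chi_k,0\}/\mu$. Hence
$$|\beta_h/\mu+(\mathbf W\mathbf z)_h|\le|\beta_h-V_-|/\mu+\rho^2+o(1)\le C\rho+o(1).$$
If $\mu>\theta/\rho$, we use $|\operatorname{clip}(\bar z_k+\chi_k/\mu)-\bar z_k|\le|\chi_k|/\mu$ to get
$$|\beta_h/\mu+(\mathbf W\mathbf z)_h|\le(\beta_h+V_++V_-)/\mu+\rho^2+o(1)\le C\rho+o(1).$$
Again every target is missed for all $a\ge1$. □

**Corollary 3.3**

*Proof.* We have $\Psi_q=(s^{1/q}\lambda_0/\theta)^q+(\sqrt{s/n}/\theta)^2$. This is arbitrarily small when $\theta/\theta_q$ is large enough, and arbitrarily large when $\theta/\theta_q$ is small enough. Apply Theorems 3.1 and 3.2. □

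**Theorem 3.4**

*Proof.* (a) The initial estimator has sup-norm error at most $C'\theta_q$. For $q=2$ this is Lemma A.3. For $q=4$ it follows from (2), since the hypothesis implies $K\ge s^{1/4}$. For $C$ large, the weights in (1) therefore vanish on $S$ and are at least $\eta/2$ elsewhere.

An oracle estimator has a subgradient with $\mathbf L_S=\mathbf 0$, and Lemma A.5 gives $\|\mathbf L\|_\infty<\eta/2$. So it minimizes (1), and every minimizer of (1) is supported in $S$. On such vectors the objective equals $Q$, which proves the claim.

(b) Take the matrix from Theorem 3.2, with $c_0$ small enough that $N\ge1$. For each of the stated initial estimators, some response has a target $h$ whose initial coefficient is zero. Its weight in (1) is $\eta$.

Suppose an oracle estimator minimizes (1) for that response. By Lemma A.5, $\check\beta_h\ne0$ when $K_0$ is large. Optimality then provides $\mathbf L\in\partial Q(\check{\boldsymbol\beta})$ with $|L_h|=\eta\ge\|\mathbf L\|_\infty$. Since $h\in S$, Lemma A.5 forces $\|\mathbf L\|_\infty=o(\lambda_0)$.

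There are at least $d/2$ isolated variables, whose scores are independent $N(0,v^2)$ with $v\ge n^{-1/2}$. For each response, it is likely that one of them has $|g_k|\ge\lambda_0$. Then $|L_k|\ge(1-o(1))\lambda_0$ by Lemma A.5, a contradiction. □

**Proposition 3.5**

*Proof.* Put $\mathbf g=v\mathbf X_{*,-j}^T\boldsymbol\epsilon/\|\boldsymbol\epsilon\|_2\sim N(\mathbf 0,v^2\mathbf\Gamma)$. Take $\kappa\equiv1$ for the Lasso and $\kappa(\mathbf\Delta)=(\sigma^2+\mathbf\Delta^T\mathbf\Gamma\mathbf\Delta)^{-1/2}$ for the SQRT-Lasso. Lemma A.1 holds with $\lambda_j=\bar\lambda_j$.

It is likely that $\|\boldsymbol\epsilon\|_2/\sqrt n=\sigma+O(\lambda_0)$. It is also likely that every principal submatrix of order $O(s)$ of the sample second-moment matrix of $(\epsilon,X_{-j})$ is within $O(r)$ of its mean in spectral norm. Both follow from Gaussian covariance concentration (Wainwright, 2019, Chapter 6) and a union bound.

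Let $\hat{\mathbf\Gamma}=\mathbf X_{*,-j}^T\mathbf X_{*,-j}/n$. For the Lasso,
$$\mathbf D=(\hat{\mathbf\Gamma}-\mathbf\Gamma)\mathbf\Delta+\{1-\|\boldsymbol\epsilon\|_2/(\sigma\sqrt n)\}\mathbf g.$$
For the SQRT-Lasso,
$$\mathbf D=\Big\{\frac{\hat{\mathbf\Gamma}}{Q(\boldsymbol\beta+\mathbf\Delta)}-\kappa(\mathbf\Delta)\mathbf\Gamma\Big\}\mathbf\Delta+\Big\{1-\frac{Q(\boldsymbol\beta)}{Q(\boldsymbol\beta+\mathbf\Delta)}\Big\}\mathbf g,$$
where $Q(\boldsymbol\beta+\mathbf\Delta)=1/\kappa(\mathbf\Delta)+O(r)$ and $|Q(\boldsymbol\beta+\mathbf\Delta)-Q(\boldsymbol\beta)|\le C\|\mathbf\Delta\|_2$. In both cases (8) follows.

The remaining proofs use only convexity of $Q$, Lemmas A.1 and A.2, and the fact that $\kappa$ is positive and continuous with $0\le\kappa_0-\kappa(\mathbf\Delta)\le C\|\mathbf\Delta\|_2^2$. They apply unchanged, with $\nu=n^{-1/2}$ in the rectifier. □
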